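# Echoes of a heavy jump in the penalized likelihood estimator of a counting process intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized likelihood estimator of a log intensity introduced by Antoniadis smooths the Nelson–Aalen estimator. We ask how it responds to one jump much larger than the bandwidth, caused by a tie or by an event with few individuals at risk. The penalty is the integrated squared $m$-th derivative, $m\ge2$. The intensity is positive and continuous, the jump is bounded in probability, and the estimator computed without it is assumed uniformly consistent. The estimate is shown to collapse on a zone much wider than the bandwidth, whose exact asymptotic radius is found, and to develop an unbounded number of false peaks. For $m\ge3$ the rescaled estimate converges to a measure with infinitely many atoms. For $m=2$ each gap between peaks, measured in bandwidths, is asymptotically a constant times the ninth root of the preceding gap.

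*Key words and phrases:* Penalized likelihood, counting processes, Nelson–Aalen estimator, tied data, influence, obstacle problem, chattering.

## 1. Introduction

This paper studies the influence of a single large jump of the Nelson–Aalen estimator on a penalized estimator of the intensity of a counting process.

Penalizing the logarithm of the unknown function was proposed for densities by Silverman (1982). The method was carried over to hazards by O'Sullivan (1988), and to the multiplicative model of Aalen (1978) by Antoniadis (1989). Its large sample theory has been developed by Cox and O'Sullivan (1990) and Gu (1996) and, for related spline estimators, by Shang and Cheng (2013) and Huang and Su (2021). These works concern the regime in which the criterion is nearly quadratic around the true function. A smoothing spline then acts like a kernel estimator, and the influence of an observation decays exponentially on the scale of the bandwidth (Silverman (1984), Nychka (1995)).

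Our question comes from a peculiarity of the criterion of Antoniadis, which divides each event by the number at risk. A single event can therefore carry a large weight, and so can a group of tied events. His assumptions exclude both situations. The kernel estimator of Ramlau-Hansen (1983) would respond to such a jump with a bump of the width of its kernel. We find that the penalized estimator responds quite differently.

Let $A$ be the size of the jump divided by the product of the local intensity and the local bandwidth. Suppose that $A\to\infty$, that the jump is bounded in probability, and that the remaining data give a uniformly consistent estimate of a positive continuous intensity. With a derivative penalty of integer order $m\ge2$, the estimate is then destroyed up to a sharply defined distance from the jump, and stays uniformly consistent beyond it. This distance is of the order of $A^{1/(2m+1)}$ bandwidths, except for an interior jump with $m=2$, where it is of the order of $A^{1/9}$.

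Inside this zone the estimate is exponentially small, apart from narrow peaks of diverging height at places where the data show nothing unusual. We call them echoes. For $m\ge3$ infinitely many survive in the limit. For $m=2$ they occupy a hierarchy of scales, and the jump adds about $\log\log A/\log9$ high peaks on each available side.

We know of no earlier description of this regime, although the limiting problems have relatives in other fields. Robbins (1980) found that a minimizer under a third order state constraint can touch the constraint infinitely often (see also Caponigro *et al.* (2018)), and our self-similar profile for $m=3$ is a solution of his kind. For $m=2$ our Euler equation is a forced, zero speed version of the suspension bridge equation studied by Berchio *et al.* (2011) and Karageorgis and Stalker (2012), among others. We have not met the ninth root law in that literature.

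Section 2 fixes the notation, and Section 3 reduces the question to a deterministic one. Section 4 obtains the limiting profile and treats $m\ge3$. Section 5 is devoted to $m=2$. Two examples and some remarks close the paper.

## 2. The estimator—notation and conventions

Let $\bar N_n$ count the events observed on $[0,T]$, ties being allowed, and let $\bar Y_n$ be the number at risk. When $\bar Y_n>0$ throughout, the Nelson–Aalen measure is $\mu_n(dt)=d\bar N_n(t)/\bar Y_n(t)$. The criterion (3.5) of Antoniadis (1989), with the penalty of his Section 5, is then

$$\int_0^Te^{\theta}\,dt-\int_{[0,T]}\theta\,d\mu_n+\frac\lambda2\int_0^T(\theta^{(m)})^2\,dt,\qquad\theta\in H^m([0,T]).\tag{2.1}$$

Here $m\ge2$ is an integer and $\lambda=\lambda_n$. We write $\hat\theta$ for the minimizer, $\hat\alpha=e^{\hat\theta}$, and $h=\lambda^{1/2m}$. The true intensity is $\alpha_0=e^{\theta_0}$.

Limits are taken as $n\to\infty$, and the index $n$ is often dropped. The letters $c,C$ denote positive constants. We fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$.

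The function $\psi(s)=e^s-1-s$ satisfies $\psi(s)\le|s|$ for $s\le0$ and, for all $s$,

$$|s|-1\le\psi(s)\le|s|+e^s,\qquad e^s\le2\psi(s)+2,\qquad|s|\le C\{\psi(s)+\psi(s)^{1/2}\}.\tag{2.2}$$

We also use the standard interpolation inequality on an interval $Q$ of length $\ell$:

$$\sup_Q|f^{(j)}|\le C\ell^{-j}\Big\{\ell^{-1}\int_Q|f|+\ell^{m-1/2}\|f^{(m)}\|_{L^2(Q)}\Big\},\qquad0\le j<m.\tag{2.3}$$

## 3. Separating the heavy jump from the rest of the data

### 3.1 *Assumptions on the observations*

ASSUMPTIONS C.

(i) $\alpha_0$ is positive and continuous, $\lambda\to0$, and $\bar Y_n>0$ on $[0,T]$ with probability tending to one.

(ii) With probability tending to one, $\mu_n=\mu_n^\circ+a\delta_\tau$, where $a=a_n=O_P(1)$ and $a/h\to\infty$ in probability. Either $\tau=\tau_n$ equals 0 (the *endpoint case*, $k=1$), or it stays in a fixed compact subset of $(0,T)$ (the *interior case*, $k=2$).

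(iii) The estimator $\theta^\circ$ computed from $\mu_n^\circ$ exists with probability tending to one, and $\|\theta^\circ-\theta_0\|_\infty\to0$ in probability.

A jump at $T$ is covered by reflection. The next lemma, a routine convexity argument, gives a sufficient condition for C(iii).

LEMMA 3.1. *Let $\theta_0\in H^m$, $h\to0$ and $nh^2\to\infty$. Let $\mu_n^\circ=1_\Gamma\,d\bar N_n/\bar Y_n$, where $\Gamma$ is predictable and $\int1_\Gamma\,d\bar N_n$ has intensity $1_\Gamma\bar Y_n\alpha_0$. Suppose that, with probability tending to one, $\bar Y_n\ge cn$ on $\Gamma$ and the complement of $\Gamma$ has measure at most $\varepsilon_nh^{3/2}$ in every interval of length $h$, where $\varepsilon_n\to0$. Then C(iii) holds.*

PROOF. Put $\|u\|_\lambda^2=\int u^2+\lambda\int(u^{(m)})^2$, and divide $[0,T]$ into intervals $Q$ of length between $h/2$ and $h$. By (2.3),
$$\sum_Q\sup_Qu^2\le Ch^{-1}\|u\|_\lambda^2.$$
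In particular, an orthonormal basis $(e_j)$ for this norm satisfies $\sum_je_j(t)^2\le C/h$.

With probability tending to one, the functional $\xi(u)=\int u\,d\mu_n^\circ-\int u\alpha_0$ is the sum of two terms. The first is the martingale integral of $u\bar Y_n^{-1}$ over $\Gamma\cap\{\bar Y_n\ge cn\}$. Expansion in $(e_j)$ shows that its squared norm has expectation $O(1/(nh))$. The second is $-\int_{\Gamma^c}u\alpha_0$, whose norm is $O(\varepsilon_nh^{1/2})$. Thus $\|\xi\|=o_P(h^{1/2})$.

Fix $\eta\in(0,1)$. On the sphere $\|u\|_\lambda=\eta h^{1/2}$ we have $\|u\|_\infty\le C\eta$, and the criterion at $\theta_0+u$ exceeds its value at $\theta_0$ by at least
$$c\|u\|_\lambda^2-(\|\xi\|+Ch^m)\|u\|_\lambda.$$
With probability tending to one this is positive, and the convex criterion then has its minimizer inside the sphere. □

### 3.2 *A deterministic problem*

Define the local bandwidth, the relative size of the jump and its effect by

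$$b=\{\lambda/\alpha_0(\tau)\}^{1/2m},\qquad A=\frac{a}{\alpha_0(\tau)b},\qquad v(x)=(\hat\theta-\theta^\circ)(\tau+bx).\tag{3.1}$$

Here $x$ ranges over $I=[-\tau/b,(T-\tau)/b]$. Put $g(x)=e^{\theta^\circ(\tau+bx)}/\alpha_0(\tau)$. The criterion (2.1) is linear in $\mu_n$, so the score equation of $\theta^\circ$ removes $\mu_n^\circ$ from it exactly. We find that $v$ minimizes

$$F(v)=\int_I\big\{g\psi(v)+\tfrac12(v^{(m)})^2\big\}-Av(0).\tag{3.2}$$

We call the integral the *energy*, and write $\mathcal E(r)$ for its part over $I\cap[r,\infty)$. In the interior of $I$,

$$(-1)^mv^{(2m)}+g(e^v-1)=A\delta_0.\tag{3.3}$$

Since $bA^{1/2}\to0$ in probability, there are events of probability tending to one such that any sequence of outcomes chosen from them satisfies

$$A\to\infty,\qquad C_0^{-1}\le g\le C_0,\qquad\sup_{|x|\le A^{1/2}}|g(x)-1|\to0.\tag{3.4}$$

The constant $C_0$ depends only on $\alpha_0$. Moreover $I$ contains $[0,A^{1/2}]$, and also $[-A^{1/2},0]$ if $k=2$. We include this property in (3.4).

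A quantity that tends to zero along all such sequences tends to zero uniformly on these events, hence in probability. The proofs below therefore deal with deterministic sequences satisfying (3.4).

### 3.3 *Existence and range of influence*

LEMMA 3.2. *The functional $F$ has a unique minimizer $v$. For $r,s\ge0$,*
$$\mathcal E\big(r+C\mathcal E(r)^{1/(2m+1)}+s\big)\le Ce^{-cs}.$$
*In particular, if $\ell\to\infty$ and $\mathcal E(r)=o(\ell^{2m+1})$, then $v\to0$ uniformly on $x\ge r+\delta\ell$ for each $\delta>0$.*

PROOF. Let $f$ have energy $B-1$. By (2.2) and (2.3), $|f^{(j)}|\le CB$ for $j<m$, and $\int_0^1e^f\le CB$. Hence $e^{f(0)}\le CB^2$ and $F(f)\ge B-1-A\log(CB^2)$. Thus $F$ is coercive. It is also continuous and strictly convex, which gives the first assertion.

For the second we use an energy method of Saint-Venant type (compare Bernis (1984)). Let
$$\ell=\max\{1,\mathcal E(r)^{1/(2m+1)}\},\qquad\Delta=\mathcal E(r)-\mathcal E(r+\ell),$$
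and suppose that $r+\ell\in I$. Compare $v$ with $\eta v$, where $\eta$ falls smoothly from 1 to 0 on $[r,r+\ell]$ and $|\eta^{(j)}|\le C\ell^{-j}$. Since $\psi(\eta v)\le\psi(v)$, inequalities (2.3) and (2.2) give
$$\mathcal E(r)\le C\Delta+C\ell^{-2m-1}\Big(\int_r^{r+\ell}|v|\Big)^2\le C\Delta+C\ell^{-2m-1}(\Delta^2+\ell\Delta)\le C\Delta.$$
So $\mathcal E(r+\ell)\le\rho\,\mathcal E(r)$ for a constant $\rho<1$. This is trivially true if $r+\ell\notin I$.

Now iterate. The steps taken while the energy exceeds 1 have total length at most $C\mathcal E(r)^{1/(2m+1)}$, and the later steps have length 1. The last assertion follows from (2.2) and (2.3) on unit intervals. □

*Remark.* If $A$ were bounded, the inequality $F(v)\le0$ would bound the energy, and the lemma would give $|v(x)|\le Ce^{-c|x|}$. The condition $a/h\to\infty$ is thus necessary for the effects described below.

## 4. The limiting profile

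In this section $m>k$. This excludes only the interior case with $m=2$.

### 4.1 *Convergence to an obstacle problem*

Let $\Omega=[0,\infty)$ if $k=1$, and $\Omega=\mathbb R$ if $k=2$. Let $\mathcal K$ consist of the compactly supported $V\in H^m(\Omega)$ with $V\ge0$, $V(0)=0$ and $V^{(k)}(0)>0$. Define
$$E(V)=E_0(V)-\frac1k\log V^{(k)}(0),\qquad E_0(V)=\int_\Omega\big\{V+\tfrac12(V^{(m)})^2\big\},$$
and put
$$R=A^{1/(2m+1)},\qquad D=R^{2m},\qquad w=bR=\{a\lambda/\alpha_0(\tau)^2\}^{1/(2m+1)}.$$

THEOREM 4.1. *Let Assumptions C hold and $m>k$. Then $E$ has a unique minimizer $U$ on $\mathcal K$, which is even if $k=2$. Let $L$ be the right end of its support. The following limits hold in probability.*

(i) *$D^{-1}(\hat\theta-\theta_0)(\tau+wx)+U(x)\to0$, uniformly over $\tau+wx\in[0,T]$.*

(ii) *For each $\delta>0$, $\hat\theta(t)-\theta_0(t)\to0$ uniformly over $|t-\tau|\ge(L+\delta)w$.*

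(iii) *The measures $\hat\alpha(\tau+wx)\,dx/\alpha_0(\tau)$ converge vaguely on $(0,\infty)$ to $\nu=1+(-1)^mU^{(2m)}$, which gives no mass to $\{U>0\}$.*

PROOF. We argue by Γ-convergence. Put $\Lambda=(1+1/k)\log D$. The function $U_n(x)=-v(Rx)/D$ minimizes
$$G_n(V)=D^{-1}\int g(Rx)\psi(-DV)\,dx+\tfrac12\int(V^{(m)})^2+DV(0)+\Lambda.$$
Let $c_1=1$ and $c_2=\sqrt{2\pi}$, so that $\int_\Omega\exp(-D\kappa x^k/k!)\,dx=c_k(D\kappa)^{-1/k}$ for $\kappa>0$.

*Upper bound.* Take $V\in\mathcal K$, and choose $\delta$ so that $V\ge c|x|^k$ for $|x|\le\delta$. Set
$$V_n=V-D^{-1}(\Lambda+s)\chi(\cdot/\delta),\qquad e^s=V^{(k)}(0)^{1/k}/c_k.$$
Laplace's method gives $D^{-1}\int_{|x|\le\delta}e^{-DV_n}\to1$. We have $V_n\to V$ in $H^m$, and
$$D^{-1}\psi(-DV_n)=V_n+D^{-1}(e^{-DV_n}-1).$$
It follows that $G_n(V_n)\to E(V)+1+\log c_k$, whence
$$\limsup G_n(U_n)\le\inf_{\mathcal K}E+1+\log c_k.\tag{4.1}$$

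*Compactness.* Let $B-1$ be the sum of the two integrals in $G_n(U_n)$, and put $s_n=-DU_n(0)-\Lambda$. Then $G_n(U_n)=B-1-s_n$. By (2.2) and (2.3), $|U_n^{(j)}|\le CB$ for $j<m$. On at least one side of the origin, therefore, $U_n(x)\le U_n(0)+CB|x|^k$. This gives
$$c\,e^{s_n+\Lambda}(DB)^{-1/k}\le\int_{|x|\le1}e^{-DU_n}\le CDB,$$
so $s_n\le C+2\log B$. By (4.1), both $B$ and $s_n$ are bounded. In particular, the energy of $v$ is $O(A)$.

Along a subsequence, $U_n\to U$ in $C^{m-1}$ and weakly in $H^m$ on compact sets. We have $U(0)=0$ because $s_n$ is bounded, and $U\ge0$ because $B$ is bounded. By Lemma 3.2, $U$ vanishes for $|x|\ge N$, for some $N>0$.

*Lower bound.* Let $\kappa=U^{(k)}(0)\ge0$ and $\varepsilon>0$. Choose $\delta\in(0,N)$ so that eventually $U_n^{(k)}\le\kappa+\varepsilon$ for $|x|\le\delta$. Then
$$D^{-1}\int_{|x|\le\delta}e^{-DU_n}\ge(1-o(1))\,c_k(\kappa+\varepsilon)^{-1/k}e^{s_n}.$$
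For $k=2$ we have paired $x$ with $-x$ and used the convexity of the exponential.

Let $T_n\ge0$ be the contribution of $|x|>N$ to $B$. On $|x|\le N$ use
$$D^{-1}\psi(-DU_n)\ge U_n-D^{-1}+D^{-1}e^{-DU_n}1_{\{|x|\le\delta\}}.$$
Since $ze^s-s\ge1+\log z$ for $z>0$, we obtain
$$\liminf\{G_n(U_n)-T_n\}\ge E_0(U)-k^{-1}\log(\kappa+\varepsilon)+1+\log c_k.$$
Let $\varepsilon\to0$ and compare with (4.1). It follows that $\kappa>0$, that $U$ minimizes $E$, and that $T_n\to0$.

The functional $E$ is strictly convex on $\mathcal K$. So $U$ is unique, it is even if $k=2$, and the whole sequence converges. Taking $N=L$ gives $\mathcal E(LR)=o(R^{2m+1})$, and likewise on the left. Lemma 3.2 and C(iii) now yield (ii), and then (i).

Finally, (3.3) gives, for smooth $\phi$ with compact support in $(0,\infty)$,
$$\int\phi\,g(Rx)e^{-DU_n}=\int\phi\,g(Rx)+\int U_n^{(m)}\phi^{(m)}.$$
The nonnegative density on the left is $\hat\alpha(\tau+wx)/\alpha_0(\tau)$. It tends to zero locally uniformly on $\{U>0\}$. Passing to the limit proves (iii). □

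### 4.2 *The echoes for $m\ge3$*

THEOREM 4.2. *If $m\ge3$, the limit in Theorem 4.1(iii) is*
$$\nu=\sum_{j=1}^\infty\nu_j\delta_{x_j}+1_{\{x>L\}}\,dx,\qquad\nu_j>0,\quad0<x_1<x_2<\cdots\uparrow L.$$
*In the interior case with $m=3$, $x_j=L(1-q^j)$ and $\nu_j=q^{j-1}\nu_1$, where*
$$q=\tfrac12\Big(1+\sqrt6-\sqrt{3+2\sqrt6}\Big)\approx0.3195,\qquad L\approx4.354,\qquad\nu_1\approx1.561.$$

PROOF. There is no point of $(0,L)$ at which $U,\dots,U^{(m-1)}$ all vanish, since replacing $U$ by 0 beyond it would lower $E$. By Rolle's theorem, the zeros of $U$ cannot accumulate in $(0,L)$. Nor can they accumulate at 0, because $U^{(k)}(0)>0$. Hence $\nu$ is discrete on $(0,L)$. Also $U\in C^{2m-2}(0,\infty)$, because $U^{(2m)}$ is a measure there.

Suppose that $\nu$ has only $N<\infty$ atoms in $(0,L)$. We count zeros, as one does for monosplines (Karlin and Schumaker (1967)). Let $z_j$ be the number of distinct zeros of $U^{(j)}$ in $[0,L]$, with right derivatives at 0. On each of the $N+1$ pieces, $U^{(2m-2)}$ is a polynomial of degree exactly 2. Thus
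$$z_{2m-2}\le2N+2.$$

On the other hand, $U'$ vanishes at the atoms, at $L$, and inside each piece. This makes $2N+2$ zeros in $(0,L]$. For $j+1\le2m-2$ we have $U^{(j+1)}(L)=0$. Rolle's theorem therefore gives $z_{j+1}\ge z_j$, with strict inequality if $U^{(j+1)}(0)=0$.

If $k=2$, then $U'(0)=0$ and $z_1\ge2N+3$. If $k=1$, the variations $U\pm\varepsilon x^{m-1}\chi(x/\delta)$ belong to $\mathcal K$ for small $\varepsilon,\delta$, and they leave $U'(0)$ unchanged because $m\ge3$. They give $U^{(m)}(0)=0$, so $z_m\ge2N+3$. Both cases contradict the upper bound.

There are thus infinitely many atoms, accumulating at $L$. An atom at $L$ itself would give $U^{(2m-1)}$ a nonzero left limit there. Then $U$ would have only finitely many zeros just to the left of $L$, which is false. This proves the first assertion.

Now let $m=3$ and $k=2$, and let $x_1$ denote the first positive zero of $U$. To the right of either 0 or $x_1$, the function $U$ is the unique minimizer of $E_0$ among nonnegative compactly supported functions with the same first three initial values. At both points these values have the form $(0,0,\kappa)$ with $\kappa>0$. The scaling $V\mapsto q^6V(\cdot/q)$ multiplies $\kappa$ by $q^4$ and $E_0$ by $q^7$. Hence, for some $q>0$,
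$$U(x_1+x)=q^6U(x/q),\qquad x\ge0.$$
So $L=x_1+qL$ and $q<1$, and the geometric form of $x_j$ and $\nu_j$ follows.

On $[0,x_1]$ we have $U^{(6)}=1$. Thus $U(x)=x_1^6P(x/x_1)/720$, where
$$P(z)=z^2(1-z)^2\{\beta(1-z)+\gamma z-z(1-z)\}.$$
Continuity of $U''$, $U'''$ and $U^{(4)}$ at $x_1$ reads
$$\gamma=q^4\beta,\qquad3\gamma-\beta+1=q^3(\gamma-3\beta-1),\qquad3\gamma-2\beta+3=q^2(3\beta-2\gamma+3).$$
The first and third equations give $\beta=3/(2+5q^2+2q^4)$. The second then becomes $(u+1)(u^2-2u-5)=0$ with $u=q+1/q$. Hence $u=1+\sqrt6$.

The variation $x^2\chi(x/\delta)$ gives $4U''(0)U'''(0+)=-1$, that is,
$$x_1^7=\frac{10800}{\beta(1+3\beta-\gamma)}.$$
The jump of $U^{(5)}$ at $x_1$ gives $\nu_1=x_1\{3-\beta+\gamma+q(3+\beta-\gamma)\}/6$. The numerical values follow. □

Each atom lies between points where $U>0$. Hence, for any fixed $N$ and with probability tending to one, $\hat\alpha$ has at least $N$ false peaks higher than $N$.

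## 5. The second derivative penalty

Here $m=2$, and (3.3) reads $v^{(4)}=g(1-e^v)$ away from the origin. We shall show that each peak throws $v$ into a trough, and that each trough ends in a new peak.

### 5.1 *Some useful facts*

LEMMA 5.1. *There is a unique function $Z$ on $\mathbb R$ such that*
$$Z(y)=-y-\frac16\int_y^\infty(s-y)^3e^{Z(s)}\,ds.\tag{5.1}$$
*It satisfies $Z''<0$ and $Z'''(y)=\int_y^\infty e^Z$. Also $Z'(+\infty)=-1$ and $Z'(-\infty)=+\infty$. Every solution of $\Phi^{(4)}+e^\Phi=0$ on $[0,\infty)$ with $\Phi''\in L^2$ and $e^\Phi\in L^1$ has the form $\Phi(y)=Z(cy+d)+4\log c$, with $c>0$.*

PROOF. On $[Y,\infty)$ with $Y\ge1$, (5.1) is a contraction for the bounded nonpositive function $Z(y)+y$. Continue its solution to the left by $Z^{(4)}=-e^Z$. Equation (5.1) persists and gives $Z\le-y$, so there is no blow-up. Differentiation gives the stated properties; note that $Z''\le Z''(0)<0$ for $y\le0$.

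For $\Phi$ as described, $\Phi'''$ has a limit at infinity, which must be 0. So $\Phi'''>0$, and $\Phi''$ increases to 0. Being concave with $e^\Phi$ integrable, $\Phi$ decreases at least linearly. Four integrations give (5.1) for $\Phi$, with $-y$ replaced by $d'-cy$ for some $c>0$. Rescaling and uniqueness finish the proof. □

Let $y_0$ be the maximizer of $Z$, and define the absolute constants
$$M_0=\int_{y_0}^\infty e^Z,\qquad M_\infty=\int_{\mathbb R}e^Z<\infty.$$

Next put $W_L(x)=x(L-x)_+^3/24$ and $W=W_1$. For compactly supported $\phi\in H^2[0,\infty)$ with $\phi(0)=0$, integration by parts gives
$$\int_0^\infty(\phi+W_L''\phi'')=\frac{L^2}4\phi'(0)+\frac L4\phi(L)+\int_L^\infty\phi.\tag{5.2}$$
By convexity this has two consequences.

* $W$ is the unique minimizer of $E_0$ among nonnegative compactly supported functions on $[0,\infty)$ with initial value 0 and initial slope $1/24$.
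* In the endpoint case, the profile of Theorem 4.1 is $U=W_L$ with $L^5=96$. Indeed, for this $L$ we have $L^2/4=1/W_L'(0)$.

Finally, for $x\ge0$ let
$$f_{K,\sigma}(x)=\chi(x)\{4\log K-Kx+(K+\sigma)x\chi(Kx)\}.$$
This function has value $4\log K$ and slope $\sigma$ at 0. If $K\to\infty$ and $\sigma=O(K)$, its energy is $O(K^3)$, by (2.2).

LEMMA 5.2. *The energy of $v$ is $O(A)$, and $v\to0$ uniformly for $|x|\ge CA^{1/5}$. In the interior case, $e^{v(0)}\asymp A^{4/3}$ and $v'(0)=O(A^{1/3})$.*

PROOF. In the endpoint case the energy bound was obtained in Theorem 4.1. In the interior case let $K=A^{1/3}$ and $\Phi_n(y)=v(y/K)-4\log K$, and write the energy as $A(B-1)$. Comparison with $f_{K,0}(|x|)$ gives $B-\Phi_n(0)\le C$.

We also have $\int(\Phi_n'')^2\le2B$ and $\int_{-1}^1e^{\Phi_n}\le CB$. Since $\Phi_n(y)\ge\Phi_n(0)+\Phi_n'(0)y-\sqrt{2B}$ on $[-1,1]$, it follows that
$$\Phi_n(0)+\tfrac12|\Phi_n'(0)|\le\sqrt{2B}+\log(CB).$$
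So $B$, $\Phi_n(0)$ and $\Phi_n'(0)$ are bounded. The decay follows from Lemma 3.2. □

### 5.2 *From a peak to a trough*

Consider a sequence $(p,\ell)$ with $p\ge0$, $\ell\to\infty$ and $p+\ell=O(A^{1/5})$. We call it a *trough* if, for each $\delta>0$:

(T1) $-\ell^{-4}v(p+\ell x)-W(x)\to0$ uniformly for $x\ge0$;

(T2) $v\to0$ uniformly to the right of $p+(1+\delta)\ell$;

(T3) eventually, $[p,p+(1-\delta)\ell]$ contains at most one critical point of $v$ at which $v>0$.

These properties are preserved when $\ell$ is replaced by an equivalent sequence.

LEMMA 5.3. *Let $p\ge0$, $K=e^{v(p)/4}\to\infty$ and $v'(p)=O(K)$. Every subsequence has a further subsequence along which, for some $S\asymp K$ and $d\in\mathbb R$,*
$$\Psi_n(y):=v(p+y/S)-4\log S\to Z(d+y)$$
*in $C^3$ on compact subsets of $[0,\infty)$, and $(p,(24S)^{1/3})$ is a trough.*

PROOF. *The peak.* By Lemma 5.2, $p=O(A^{1/5})$. Replacing $v$ to the right of $p$ by $f_{K,v'(p)}(\cdot-p)$ shows that $\mathcal E(p)\le CK^3$. Hence $\Phi_n(y)=v(p+y/K)-4\log K$ satisfies
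$$\int_0^K\{(\Phi_n'')^2+e^{\Phi_n}\}\le C,\qquad\Phi_n^{(4)}=g(K^{-4}-e^{\Phi_n}),$$
with $\Phi_n(0)=0$ and $\Phi_n'(0)$ bounded. A subsequence converges locally in $C^3$, and by Lemma 5.1 the limit is $Z(cy+d)+4\log c$. Take $S=cK$. Note that $K^3\le C\int_p^{p+1}e^v=O(A)$. All the intervals used below thus lie within $[0,CA^{1/5}]$.

*The slope after the peak.* By Lemma 3.2 there is $r\in[p+1,p+CK^{3/5}]$ such that $v$ is bounded on $[r-1,r]$. By the equation, $v''(r)$ and $v'''(r)$ are bounded too. Since $v^{(4)}\le C$, Taylor's formula at $r$ gives $v''\le CK^{6/5}$ on $[p,r]$. Thus $\Psi_n''\le CS^{-4/5}$ on $[0,S]$.

Choose $y_1>0$ with $Z'(d+y_1)<-3/4$, and put $N=S^{3/4}$. Eventually $\Psi_n'\le-1/2$ on $[y_1,N]$. Consequently $|\Psi_n^{(4)}|\le C(e^{-y/2}+S^{-4})$ on $[0,N]$. On that interval write
$$\Psi_n''(y)=P_n(y)+\int_y^N(s-y)\Psi_n^{(4)}(s)\,ds,$$
with $P_n$ affine. The integral is $O(e^{-y/2}+S^{-5/2})$, and $\int_0^N(\Psi_n'')^2\le C$. So $\int_0^NP_n^2\le C$, which gives $|P_n|\le CS^{-3/8}$ on $[0,N]$. For fixed $y_2$ we deduce that
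$$|\Psi_n'(y)-\Psi_n'(y_2)|\le C(e^{-y_2/2}+S^{-1/8}),\qquad y_2\le y\le S^{1/4}.$$
Since $Z'(+\infty)=-1$, at the point $p^*=p+S^{-3/4}$ we have
$$v'(p^*)\sim-S,\qquad v(p^*)\sim-S^{1/4}.$$
Moreover $|v|\le CS^{1/4}$ on $[p,p^*]$.

*The trough.* Let $\ell=(24S)^{1/3}$ and $V_n(x)=-\ell^{-4}v(p^*+\ell x)$. Then $V_n(0)=\varepsilon_n>0$ and $V_n'(0)=1/24+\varepsilon_n'$, where $\varepsilon_n,\varepsilon_n'\to0$. Among functions with these initial values, $V_n$ minimizes
$$\int\big\{\ell^{-4}g\psi(-\ell^4V)+\tfrac12(V'')^2\big\},$$
and the minimum is $\ell^{-5}\mathcal E(p^*)$. The competitor $W+(\varepsilon_n+\varepsilon_n'x)\chi(2x)$ is eventually nonnegative. Therefore
$$\limsup\ell^{-5}\mathcal E(p^*)\le E_0(W).$$

As in the proof of Theorem 4.1, $V_n$ is locally precompact in $C^1$. Every limit $V$ is nonnegative, has compact support and the initial values of $W$, and satisfies $E_0(V)\le E_0(W)$. Hence $V=W$. By lower semicontinuity, the interval $[0,1]$ accounts for the whole limiting energy, so $\mathcal E(p^*+\ell)=o(\ell^5)$. Lemma 3.2 now gives (T2), and (T1) follows.

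For (T3), note that $v$ is strictly concave on $[p,p+y_1/S]$ and has negative derivative from there to $p^*$. By the $C^1$ convergence of $V_n$, it is negative on $[p^*,p+(1-\delta)\ell]$. □

### 5.3 *From a trough to the next peak*

LEMMA 5.4. *Let $(p,\ell)$ be a trough, let $p'$ maximize $v$ over $x\ge p+\ell/2$, and put $S=\{\ell/(4M_\infty)\}^{1/3}$. Then $p'-p\sim\ell$,*
$$v(p'+y/S)-4\log S\to Z(y_0+y)$$
*locally uniformly on $\mathbb R$, and $(p',(24S)^{1/3})$ is a trough. Eventually $[p,p')$ contains at most one critical point of $v$ at which $v>0$.*

PROOF. It suffices to argue along subsequences. By (T1), $e^{v(p+\ell x)}\to0$ locally uniformly for $0<x<1$. The equation therefore improves (T1) to local $C^3$ convergence there. Using also (T2), we get
$$\ell^{-1}v'''(p+\ell x)\to\begin{cases}x-3/4,&0<x<1,\\0,&x>1.\end{cases}\tag{5.3}$$

*A lower bound for the height.* Let $Q$ be the interval from $p+0.95\ell$ to the first later point at which $v'''=\ell/10$. Integrating the equation over $Q$ gives $\int_Qe^v\ge c\ell$.

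Since $v'''\ge\ell/10$ on $Q$, the set $\{x\in Q:v(x)\ge v(p')-s\}$ has measure at most $C(s/\ell)^{1/3}$. This is the van der Corput sublevel estimate, obtained by taking a third divided difference at four well separated points of the set. Hence $\int_Qe^v\le Ce^{v(p')}\ell^{-1/3}$, and so
$$e^{v(p')}\ge c\ell^{4/3}.$$

By (T1) and (T2), it follows that $p'-p\sim\ell$ and $v'(p')=0$. Lemma 5.3 applies at $p'$, with $d=y_0$ and some scale $\tilde S\ge c\ell^{1/3}$. By continuous dependence on initial values, the $C^3$ convergence extends to compact sets of negative $y$. It remains to prove that $\tilde S\sim S$ and to exclude other peaks.

*The mass of the peak.* Take $y_1>0$ so large that $Z'(y_0-y_1)>1$, and put $x'=p'-y_1/\tilde S$. Eventually
$$v'(x')\ge\tilde S,\qquad v''(x')<0,\qquad v'''(x')\ge M_0\tilde S^3\ge c'\ell,$$
where $c'>0$ does not depend on $y_1$. Let $\delta=\min(c'/4,1/2)$ and $x''=p+(1-\delta)\ell$. On $[x'',x']$ we have $v^{(4)}\le2$. Working backwards from $x'$, we find in turn that $v'''>0$, $v''<0$ and $v'\ge\tilde S$ on this interval. Thus $\int_{x''}^{x'}e^v\le e^{v(x')}/\tilde S$.

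Integrating the equation from $x''$ to $x'$ and using (5.3) gives
$$v'''(x')=\big(\tfrac14+o(1)\big)\ell-\int_{x''}^{x'}ge^v.$$
Dividing by $\tilde S^3$, we obtain
$$\limsup\Big|\frac{\ell}{4\tilde S^3}-Z'''(y_0-y_1)\Big|\le e^{Z(y_0-y_1)}.$$
Letting $y_1\to\infty$ yields $\ell/(4\tilde S^3)\to M_\infty$, as required.

Finally, $v'>0$ on $[x'',x']$, and also on $[x',p')$ by strict concavity. Together with (T3), this proves the last assertion. □

### 5.4 *The cascade*

Define
$$\ell_1=\begin{cases}(96A)^{1/5},&k=1,\\(6912A/M_0)^{1/9},&k=2,\end{cases}\qquad\ell_{j+1}=\Big(\frac{3456\,\ell_j}{M_\infty}\Big)^{1/9},\qquad S_j=\Big(\frac{\ell_j}{4M_\infty}\Big)^{1/3}.$$
Put $p_0=0$, and let $p_j$ be the first maximizer of $v$ over $x\ge p_{j-1}+\ell_j/2$. Recall that $v(x)$ differs from $(\hat\theta-\theta_0)(\tau+bx)$ by a term that is uniformly $o_P(1)$.

THEOREM 5.1. *Let Assumptions C hold and $m=2$. For each fixed $j\ge1$ and $\delta>0$, in probability:*

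(i) *$(p_j-p_{j-1})/\ell_j\to1$;*

(ii) *$\ell_j^{-4}v(p_{j-1}+\ell_jx)\to-x(1-x)^3/24$ uniformly on $[0,1]$;*

(iii) *$v(p_j+y/S_j)-4\log S_j\to Z(y_0+y)$ locally uniformly in $y$;*

(iv) *$v\to0$ uniformly for $x\ge(1+\delta)\ell_1$.*

*Moreover, for every sufficiently large fixed $z$, the number of local maxima of $v$ in $x>0$ with value above $z$ is*
$$\frac{\log\log A}{\log9}+O_P(1).$$
*In the interior case the same statements hold to the left of the jump.*

PROOF. We first show that $(0,\ell_1)$ is a trough. In the endpoint case this follows from Theorem 4.1, the local $C^1$ convergence in its proof, and the identity $U=W_L$ with $L^5=96$.

In the interior case, Lemma 5.2 allows us to apply Lemma 5.3 at $p=0$, both to $v$ and to its reflection. Along subsequences, $v(A^{-1/3}y)-\frac43\log A$ converges to a solution $\Phi$ of
$$\Phi^{(4)}+e^\Phi=\delta_0,$$
and each half of $\Phi$ has the form given in Lemma 5.1. The reflection $\check\Phi$ solves the same equation. The difference $\Delta=\Phi-\check\Phi$ grows at most linearly, and $\Delta''$ and $\Delta'''$ decay exponentially. Testing with $\Delta$ gives
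$$\int(\Delta'')^2+\int(e^\Phi-e^{\check\Phi})\Delta=0.$$
So $\Phi$ is even, and $\Phi(y)=Z(y_0+c|y|)+4\log c$. Since $\int e^\Phi=1$, we have $2c^3M_0=1$. The scale in Lemma 5.3 is therefore $S=\{A/(2M_0)\}^{1/3}$, and $(24S)^{1/3}=\ell_1$.

Since $(24S_j)^{1/3}=\ell_{j+1}$, Lemma 5.4 and induction prove (i)–(iv).

For the count, let $p>0$ be any sequence of local maxima with $v(p)\to\infty$. By Lemmas 5.3 and 5.4, the next local maximum $p'$ with positive value eventually exists and maximizes $v$ on $[p',\infty)$. The same lemmas show that $v(p')-v(p)/9$ tends to an absolute constant.

It follows that there are $z_0$ and $C_1$ with the following property. For all large $n$, every local maximum $p>0$ with $v(p)\ge z_0$ has such a successor, and
$$|v(p')-v(p)/9|\le C_1.$$
Otherwise we could select counterexamples satisfying (3.4) with $v(p)\to\infty$. This also shows that $z_0$ can be chosen to depend only on $C_0$.

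Now $v(p_1)\asymp\log A$, and at most one positive local maximum precedes $p_1$. The heights of the successors of $p_1$ stay within $9C_1/8$ of $v(p_1)/9,\ v(p_1)/81,\dots$ until they fall below $z_0$. For fixed $z\ge\max(z_0,2C_1)$, they first fall to $z$ or less after $\log\log A/\log9+O(1)$ steps. Beyond that point $v\le z$. □

*Remark.* By (iii), the $j$-th echo exceeds the true intensity by a factor equivalent to $e^{Z(y_0)}S_j^4$. In units of $\alpha_0(\tau)b$, its limiting profile has mass $M_\infty S_j^3=\ell_j/4$. Each echo thus collects one quarter of the cumulative intensity missing from the trough before it.

## 6. Examples

In both examples $\theta_0\in H^m$, $h\to0$ and $nh^2\to\infty$. Neither example falls under the assumptions of Antoniadis (1989).

*Example* 6.1. (Censored lifetimes with a heap) Take $n$ independent lifetimes with hazard $\alpha_0$, apart from an atom at a fixed $\tau\in[0,T)$ with conditional probability $a_0\in(0,1)$. Deaths at the time of an operation are an instance. Let the censoring be independent, and let the probability of remaining at risk at $T$ be positive.

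The Nelson–Aalen jump at $\tau$ tends to $a_0$, and Lemma 3.1 applies with $\Gamma=[0,T]\setminus\{\tau\}$. So Assumptions C hold, and the limits do not depend on the censoring distribution.

For $m=2$, an interior heap and the customary choice $\lambda\asymp n^{-4/5}$, the bandwidth has order $n^{-1/5}$. The damaged zone has radius of order $n^{-8/45}$. Within it, the estimate falls to $\exp\{-cn^{4/45}\}$ and then rises to a false peak of order $n^{4/135}$.

*Example* 6.2. (One event during an outage) Observe $n$ independent Poisson processes with intensity $\alpha_0$. In each of the consecutive cells of length $h$ inside $[T/3,2T/3]$, schedule an outage of length $h^{5/3}$, during which only $y_n=\lceil h^{-3/4}\rceil$ processes are watched. Full observation resumes for good once an event has been seen during an outage.

The cumulative intensity of the scheduled outages has order $h^{-1/12}$. So such an event occurs with probability tending to one, and it produces a jump $a=1/y_n\gg h$. Lemma 3.1 applies with $\Gamma$ equal to the set of times of full observation.

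Thus, in an Aalen model without ties, a single event produces all the troughs and echoes. The ordinary likelihood would give this event the same weight as any other.

## 7. General remarks

The troughs require a penalty of order higher than one. For $m=1$, replacing $v$ by its positive part does not increase (3.2), so an added jump never lowers the estimate.

The proofs of Sections 4 and 5 use only the form (3.2) and the conditions (3.4). They therefore apply also to the density estimator of Silverman (1982) on an interval, when the sample contains a heap and Assumptions C hold for the empirical measure. In either setting the remedy is to report the heavy jump separately and to smooth the remainder.

The exponents in our results are small, and we make no claim about how many echoes will be visible in a moderate sample. Noninteger orders, the interaction of several nearby heavy jumps, and the effect of a jump on data-based choices of $\lambda$ are left open.
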